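# On Local Pre-Conditioners that Tolerate Time-Varying Delays in the Distributed Solution of Linear Equations

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper asks which local pre-conditioners agents may use to solve a consistent system $Ax=b$ of full column rank when link delays vary with time and may reorder messages. We consider linear time-invariant agents that act on the average of their neighbors' estimates, with gains that are functions of the local Gram matrix. Such an agent has an impulse response $g_\lambda$ for each local eigenvalue $\lambda$. If $g_0\ge0$ and $\int g_\lambda^2/g_0<1$ at the positive eigenvalues, the estimates converge on every connected graph, provided old messages eventually stop arriving. If $g_0$ changes sign, or the integral exceeds one at a single $\lambda$, then some system and some bounded periodic delays cause divergence on every sufficiently large star, complete graph or regular expander. For first-order agents the boundary case is also settled. In particular, the algorithm of Chakrabarti, Gupta and Chopra, with pre-conditioner $k((A^i)^TA^i+\beta I)^{-1}$ and scattering parameter $\eta$, converges for all such systems, graphs and delays if and only if $\beta+k/\eta$ is at least half the agent's degree.**

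## I. INTRODUCTION

Consider a system of linear equations

$$Ax=b,\qquad x\in\mathbb R^n, \tag{1}$$

whose rows are divided into blocks $(A^i,b^i)$ among $m\ge2$ agents. The agents are the nodes of a fixed undirected graph $\mathbb G$. Agent $i$ has Gram matrix $H^i=(A^i)^TA^i$, gradient $\phi^i(x)=(A^i)^T(A^ix-b^i)$ and estimate $x^i(t)$. From its $d^i$ neighbors it receives the delayed average

$$u^i(t)=\frac1{d^i}\sum_{j\in\mathcal N^i}x^j\big(t-\tau^{ji}(t)\big).$$

To counter ill-conditioning of $A$, Chakrabarti, Gupta and Chopra [1] proposed the update

$$\dot x^i=K^i\big[\eta(\eta I+K^i)^{-1}d^i(u^i-x^i)-\phi^i(x^i)\big],\qquad K^i=k(H^i+\beta^iI)^{-1}, \tag{2}$$

with $k,\eta>0$, constant delays, and the particular shift $\beta^i=d^i$. We allow any $\beta^i>0$. We also allow $\eta=\infty$, meaning that the factor $\eta(\eta I+K^i)^{-1}$ is omitted. A smaller shift brings (2) closer to a local Newton method. This suggests two questions:

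- Must the shift be as large as the degree?
- More generally, which pre-conditioners are compatible with delays?

Under constant delays every positive shift works. Under time-varying delays there is a threshold, which we determine exactly.

Convergence under varying delays has been studied extensively. [2] gives a necessary and sufficient condition for linear iterations in which each scalar coordinate is delayed separately. When a whole vector travels in one message, the standard tool is contraction in a block-maximum norm [3], [4], which is a sufficient condition. [5] proves convergence of a projection-based solver for (1) under bounded delays, and [6] treats a stochastic block projection method. [7] shows that distributed gradient descent tolerates unbounded delays under a delay-free bound on its scalar stepsize. [8] studies delay robustness of scalar consensus. The results in [5]–[8] do not cover an agent that tracks its neighbors at different speeds in different directions, as it does in (2). We are not aware of an earlier condition on local pre-conditioners that is both necessary and sufficient.

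TABLE I: Notations

| Symbol | Meaning |
|---|---|
| $\mathcal N^i$, $d^i$ | neighbor set and degree of agent $i$ |
| $e^i$ | error $x^i-x^*$ |
| $\lVert\cdot\rVert$ | Euclidean norm |
| $\mathbf n$ | the $m$-tuple $(\lVert\cdot\rVert,\dots,\lVert\cdot\rVert)$ |
| $\mathcal R_{ij}$ | effective resistance between $i$ and $j$, with unit resistors on the edges |
| $M^+$ | pseudo-inverse of a matrix $M$ |

### A. Summary of Contributions

We use the following assumptions.

*Assumption 1:* $\ker A=\{0\}$ and $b=Ax^*$ for some $x^*$.

*Assumption 2:* $\mathbb G$ is connected.

*Assumption 3:* The delays are measurable and non-negative, and $t-\tau^{ji}(t)\to\infty$. The initial histories are bounded and continuous on $(-\infty,0]$.

For negative results we use a smaller class of delays. A network is called *destabilizable* if there are bounded, periodic, piecewise continuous delays with $\tau^{ij}(t)=\tau^{ji}(t)$, and an initial condition, such that

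$$\limsup_{t\to\infty}\frac1t\log\max_i\|e^i(t)\|>0 .$$

These delays need not preserve the order of messages.

Our contributions are as follows:

1) A local test on impulse responses that guarantees convergence under Assumptions 1–3 (Theorem 1). The delays may vary, unlike [1], and be unbounded, unlike [5]. The gains may be matrices, unlike [7].
2) A converse: any strict violation of the test causes divergence, for suitable data, on every sufficiently large regular graph with bounded normalized resistance, and on further graphs such as stars (Theorem 2).
3) An exact inequality for first-order pre-conditioners (Corollary 1), and the exact threshold $\beta^i+k/\eta\ge d^i/2$ for (2) (Corollary 2).

## II. SHORTCOMING OF NEWTON-TYPE PRE-CONDITIONING

Update (2) belongs to the family of *first-order* updates

$$\dot x^i=W^i(H^i)\,d^i(u^i-x^i)-K^i(H^i)\,\phi^i(x^i), \tag{3}$$

where $W^i,K^i:[0,\infty)\to(0,\infty)$ are applied to the eigenvalues of $H^i$. Dropping the agent index, (2) corresponds to

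$$K(\lambda)=\frac{k}{\lambda+\beta},\qquad W(\lambda)=\frac{k}{\lambda+\beta'},\qquad \beta':=\beta+\frac k\eta. \tag{4}$$

Constant delays impose no restriction on this family.

***Lemma 1:*** Under Assumptions 1–2, (3) converges exponentially to $x^*$ for all constant delays.

*Proof:* See Appendix A. ∎

***Remark 1:*** Lemma 1 contains Theorem 1 of [1]. We give an independent proof because the substitution (33) in [1] agrees with the scattering transformation used there only when $(K^i-\eta I)(r_{ij}-x^i)=0$, in the notation of that paper.

With varying delays, a small shift fails on every graph, already for two unknowns.

***Proposition 1:*** Let $n=2$ and let Assumptions 1–2 hold. Fix non-zero vectors $y^1,\dots,y^m$, two of which are neither parallel nor orthogonal, and let $A^i=\epsilon(y^i)^T$. For all sufficiently small $\epsilon>0$, network (2) is destabilizable whenever $\beta^i+k/\eta\le\epsilon^3$ for all $i$.

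*Proof:* See Appendix D. ∎

*Example 1.* Take two agents with the rows $[1\;\;0.99]$ and $[1\;\;1.01]$ of Example 1 in [1], multiplied by a small $\epsilon$. Let $\eta=\infty$ and $\beta^i=\epsilon^3$. Then (2) converges for all constant delays, however large, and diverges for some bounded periodic delay.

## III. PROPOSED CRITERION

The criterion applies to agents of any order, including agents with momentum.

A *design* assigns to each $\lambda\ge0$ a finite-dimensional single-input single-output system $(F_\lambda,B_\lambda,C_\lambda)$ with $F_\lambda$ Hurwitz. Its impulse responses are $g_\lambda(s)=C_\lambda e^{sF_\lambda}B_\lambda$, and we require $\int_0^\infty g_0=1$.

Agent $i$ *runs* the design if, for each vector $v$ of an orthonormal eigenbasis of $H^i$, with eigenvalue $\lambda$, the signal $v^T(x^i-x^*)$ is the output of this system under the input $v^T(u^i-x^*)$. This can be implemented locally. For $\lambda>0$ the agent knows $v^Tx^*=v^T(A^i)^Tb^i/\lambda$. For $\lambda=0$, the condition $\int g_0=1$ lets it filter $v^Tu^i$ directly.

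Update (3) is the design

$$g_\lambda(s)=a_\lambda e^{-p_\lambda s},\qquad a_\lambda=dW(\lambda),\qquad p_\lambda=a_\lambda+\lambda K(\lambda). \tag{5}$$

For a design with $g_0\ge0$, define

$$\chi(\lambda):=\int_0^\infty\frac{g_\lambda(s)^2}{g_0(s)}\,ds\in[0,\infty]. \tag{6}$$

The zeros of the analytic function $g_0$ are isolated, so (6) is well defined. Note that $\chi(0)=1$.

### A. Convergence Analysis

Different agents may run different designs. Let $G^i(s)$ be the symmetric matrix that acts as $g^i_\lambda(s)$ on the $\lambda$-eigenspace of $H^i$. Then

$$e^i(t)=\xi^i(t)+\frac1{d^i}\sum_{j\in\mathcal N^i}\int_0^tG^i(s)\,e^j\big(t-s-\tau^{ji}(t-s)\big)\,ds, \tag{7}$$

where the free response $\xi^i$ decays exponentially. For a seminorm $f$ and a tuple $h=(h^1,\dots,h^m)$ of seminorms on $\mathbb R^n$, set

$$(\mathcal G^if)(c)=\int_0^\infty f\big(G^i(s)c\big)\,ds,\qquad (\mathcal Th)^i=\mathcal G^i\Big(\frac1{d^i}\sum_{j\in\mathcal N^i}h^j\Big). \tag{8}$$

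These operators are additive, positively homogeneous and monotone for the pointwise order.

The next two lemmas adapt the contraction argument of [3], [4] and the adversarial scheduling of [2]. Operators like (8), acting on convex bodies, appear in Protasov's theory of the $p$-radius [9].

***Lemma 2:*** Suppose $\mathcal Th\le\theta h$ for a tuple of norms and some $\theta<1$. Then $e^i\to0$ for all $i$ under Assumption 3. The convergence is exponential if the delays are bounded.

*Proof:* See Appendix B. ∎

***Lemma 3:*** Suppose $\mathcal Th\ge\rho h$ for a tuple of seminorms, not all zero, and some $\rho>1$. Then the network is destabilizable.

*Proof:* See Appendix C. ∎

Both lemmas involve the entire graph and all of $A$. Our main results replace them by a test that each agent performs alone.

***Theorem 1:*** Let Assumptions 1–3 hold. Suppose that every agent $i$ has $g^i_0\ge0$, and $\chi^i(\lambda)<1$ at each positive eigenvalue of $H^i$. For agents of the form (3), $\chi^i(\lambda)\le1$ suffices. Then $x^i\to x^*$ for all $i$, exponentially if the delays are bounded.

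*Proof:* See Appendix E. ∎

The proof bounds a peak-to-peak gain by a weighted Cauchy–Schwarz inequality. With an exponential weight this is the idea behind the bound in [10], which is conservative in general. The next theorem shows that here the constant $1$ cannot be improved for any design.

***Theorem 2:*** Fix a design and $\lambda>0$ such that either $g_0$ takes a negative value or $\chi(\lambda)>1$. For each $R\ge2$ there are integers $n$ and $m_0$ with the following property.

Let $\mathbb G$ be any connected graph containing at least $m_0$ agents that run this design, have a common degree $d$, and pairwise satisfy $d\,\mathcal R_{ij}\le R$. Let the other agents run arbitrary designs. Then the network is destabilizable for some system (1) in $n$ unknowns that satisfies Assumption 1 and gives each agent one row, of squared norm $\lambda$.

*Proof:* See Appendix F. ∎

The resistance condition holds with $R=2$ on complete graphs. It also holds with $R=2$ for the agents of degree $d$ in the complete bipartite graph $K_{d,m'}$, which is a star when $d=1$. On a regular graph whose normalized Laplacian has spectral gap at least $\delta\in(0,1]$, it holds with $R=2/\delta$.

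### B. Admissible Pre-Conditioners

***Corollary 1:*** For an agent of degree $d$ running (3), $\chi(\lambda)\le1$ is equivalent to

$$d\,\big(W(\lambda)-W(0)\big)^2\le2\,W(0)\,\lambda K(\lambda). \tag{9}$$

Consequently, suppose each agent chooses $(W,K)$ according to its degree. Then (3) converges for all systems, graphs and delays satisfying Assumptions 1–3 if and only if (9) holds for all $d\ge1$ and $\lambda>0$.

***Corollary 2:*** Under Assumptions 1–3, update (2) converges to $x^*$ if

$$\beta^i+\frac k\eta\ \ge\ \frac{d^i}2\qquad\text{for all }i. \tag{10}$$

Conversely, for any $d\ge1$, if $\beta+k/\eta<d/2$, then Theorem 2 applies to agents of degree $d$ running (2), for every sufficiently large $\lambda$.

*Proof of both corollaries:* See Appendix G. ∎

In particular, the choice $\beta^i=d^i$ of [1] tolerates all delays in Assumption 3, for every $k$ and $\eta$.

## IV. EXAMPLES

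*Example 2 (Scalar gains do not decide the question).* Consider the leaves of a star, running (2) with $k=1$, $\eta=\infty$ and one row of squared norm $\lambda=3/4$. Table II follows from (5) and (6). All four designs have the same $L^1$ gain in each eigendirection, yet they fall on both sides of the criterion.

TABLE II: The criterion for Example 2

| $\beta$ | $1$ | $1/2$ | $1/3$ | $1/4$ |
|---|---|---|---|---|
| $\int\lvert g_\lambda\rvert$ | $4/7$ | $4/7$ | $4/7$ | $4/7$ |
| $\chi(\lambda)$ | $16/49$ | $2/5$ | $16/13$ | $\infty$ |

*Example 3 (The strongest admissible pre-conditioner).* Let $W=K$, so that one matrix multiplies the whole distributed gradient direction. Then (9) becomes

$$\frac{K(0)}{K(\lambda)}+\frac{K(\lambda)}{K(0)}\le2\Big(1+\frac\lambda d\Big).$$

The pre-conditioner of [1] has $K(0)/K(\lambda)=1+\lambda/d$. Thus no admissible pre-conditioner of this form damps any eigendirection twice as strongly, relative to the kernel, as that of [1].

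*Example 4 (Momentum).* For $\ddot x^i+\gamma\dot x^i=a(u^i-x^i)-\phi^i(x^i)$ with $a,\gamma>0$,

$$g_\lambda(s)=ae^{-\gamma s/2}\,\frac{\sinh(\omega_\lambda s)}{\omega_\lambda},\qquad\omega_\lambda^2=\frac{\gamma^2}4-a-\lambda .$$

If $\gamma^2\ge4a$, then $|g_\lambda(s)|<g_0(s)$ for all $s,\lambda>0$, and Theorem 1 applies. If $\gamma^2<4a$, then $g_0$ changes sign, and Theorem 2 applies.

## V. DISCUSSION

Under constant delays, all first-order pre-conditioners converge. Under varying delays, an agent's response in the directions it has data about must be compatible in time with its response in the remaining directions. The integral (6) measures this compatibility exactly. For (2), it shows that $k/\eta$ acts as an additional shift, and that the total shift must be at least half the degree.

Three questions remain open. First, our destabilizing delays reorder messages, and we do not know the threshold when order is preserved. Second, Theorem 2 does not cover long rings or paths. There (10) is sufficient and Proposition 1 shows that some restriction is needed, but the exact threshold may be lower. Third, we have settled the boundary case $\chi(\lambda)=1$ only for first-order agents.

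## REFERENCES

[1] K. Chakrabarti, N. Gupta, and N. Chopra. On distributed solution of ill-conditioned system of linear equations under communication delays. In *Sixth Indian Control Conference*, 2019.

[2] D. Chazan and W. Miranker. Chaotic relaxation. *Linear Algebra and its Applications*, 2:199–222, 1969.

[3] M. N. El Tarazi. Some convergence results for asynchronous algorithms. *Numerische Mathematik*, 39:325–340, 1982.

[4] D. P. Bertsekas and J. N. Tsitsiklis. *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall, 1989.

[5] J. Liu, S. Mou, and A. S. Morse. Asynchronous distributed algorithms for solving linear algebraic equations. *IEEE Transactions on Automatic Control*, 63(2):372–385, 2018.

[6] Y. Yin and Y. Wang. Asynchronous stochastic block projection algorithm for solving linear systems under predefined communication patterns. arXiv:2502.14213, 2025.

[7] X. Wu, C. Liu, S. Magnússon, and M. Johansson. Delay-agnostic asynchronous distributed optimization. arXiv:2303.18034, 2023.

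[8] A. V. Proskurnikov and G. Calafiore. New results on delay robustness of consensus algorithms. arXiv:2009.02714, 2020.

[9] V. Yu. Protasov. The generalized joint spectral radius. A geometric approach. *Izvestiya: Mathematics*, 61(5):995–1030, 1997.

[10] J. Abedor, K. Nagpal, and K. Poolla. A linear matrix inequality approach to peak-to-peak gain minimization. *International Journal of Robust and Nonlinear Control*, 6:899–927, 1996.

[11] J. K. Hale and S. M. Verduyn Lunel. *Introduction to Functional Differential Equations*. Springer, 1993.

[12] M. A. Berger and Y. Wang. Bounded semigroups of matrices. *Linear Algebra and its Applications*, 166:21–27, 1992.

[13] F. Dörfler and F. Bullo. Kron reduction of graphs with applications to electrical networks. *IEEE Transactions on Circuits and Systems I*, 60(1):150–163, 2013.

## APPENDIX

### A. Proof of Lemma 1

A linear retarded equation with constant delays is exponentially stable if it has no characteristic root with $\operatorname{Re}s\ge0$ [11]. Such a root would give vectors $y^i\in\mathbb C^n$, not all zero, with

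$$y^i=\hat G^i(s)\bar y^i,\qquad\bar y^i=\frac1{d^i}\sum_{j\in\mathcal N^i}e^{-s\tau^{ji}}y^j .$$

Here $\hat G^i(s)$ is normal, with eigenvalues $a_\lambda/(s+p_\lambda)$. These have modulus less than one unless $s=0$ and $\lambda=0$.

Choose $i$ maximizing $\|y^i\|$. Since $\|\bar y^i\|\le\|y^i\|$, we must have $s=0$ and $y^i=\bar y^i\in\ker H^i$. Strict convexity of the Euclidean ball gives $y^j=y^i$ for all $j\in\mathcal N^i$. By connectivity, one non-zero vector lies in every $\ker H^j$, contradicting Assumption 1.

### B. Proof of Lemma 2

Let $|y|_i=\max\{c^Ty:h^i(c)\le1\}$ and $\varepsilon(t)=\max_i|e^i(t)|_i$. If $h^i(c)\le1$, then (7) and the symmetry of $G^i$ give

$$c^Te^i(t)\le|\xi^i(t)|_i+\frac1{d^i}\sum_{j\in\mathcal N^i}\int_0^th^j\big(G^i(s)c\big)\,\varepsilon\big(t-s-\tau^{ji}(t-s)\big)\,ds. \tag{11}$$

The weights multiplying $\varepsilon$ have total mass at most $\theta$. They decay exponentially in $s$, uniformly in $c$. Hence

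$$\sup_{[0,t]}\varepsilon\le\sup_{i,\,t'\ge0}|\xi^i(t')|_i+\theta\sup_{(-\infty,t]}\varepsilon,$$

so $\varepsilon$ is bounded.

Split the integral in (11) at a large fixed value of $s$ and use Assumption 3. This gives $\limsup\varepsilon\le\theta\limsup\varepsilon$, so $\varepsilon\to0$.

If the delays are at most $\bar\tau$, apply the boundedness argument to $e^{\sigma t}\varepsilon(t)$. The weights are multiplied by at most $e^{\sigma(s+\bar\tau)}$. For small $\sigma>0$ their mass stays below one, and $e^{\sigma t}\xi^i(t)$ stays bounded.

### C. Proof of Lemma 3

*Step 1: Discretization.* Fix $\rho'\in(1,\rho)$. Let $\mathcal B^i$ be the compact convex set with support function $h^i$. Choose origin-symmetric polytopes $V^i\subset\mathcal B^i$, not all equal to $\{0\}$, and a partition of $[0,\infty)$ into finitely many intervals $I_\alpha$. Put $\Gamma^i_\alpha=\int_{I_\alpha}G^i(s)\,ds$ and form the Minkowski sums

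$$D^i=\frac1{d^i}\sum_{j\in\mathcal N^i}\sum_\alpha\Gamma^i_\alpha V^j .$$

By sublinearity, the support function $f^i$ of $D^i$ satisfies $f^i\le(\mathcal Th)^i$. Refining the polytopes and the partition makes the difference uniformly small on the unit sphere.

Both seminorms vanish on the kernel of $(\mathcal Th)^i$, and $(\mathcal Th)^i$ is a norm on the orthogonal complement of that kernel. We can therefore arrange that $f^i\ge(\rho'/\rho)(\mathcal Th)^i\ge\rho'h^i$. Thus

$$D^i\supset\rho'V^i\quad\text{for all }i. \tag{12}$$

*Step 2: An unstable finite recursion.* Let $M$ be $n+1$ times the largest number of vertices of any $V^i$. A *table* is a family of vectors $Y=(y^i_\nu)$ with $1\le i\le m$ and $1\le\nu\le M$. Each selection $\pi(i,\nu,j,\alpha)\in\{1,\dots,M\}$ defines a linear map

$$(\Phi_\pi Y)^i_\nu=\frac1{d^i}\sum_{j\in\mathcal N^i}\sum_\alpha\Gamma^i_\alpha\,y^j_{\pi(i,\nu,j,\alpha)} . \tag{13}$$

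Suppose $\operatorname{conv}\{y^j_\nu\}_\nu\supset\sigma V^j$ for all $j$. Taking convex hulls commutes with Minkowski sums. So, by (12), the convex hull of all possible right-hand sides of (13) contains $\sigma\rho'V^i$. By Carathéodory's theorem, $M$ of these values suffice. Hence, for some $\pi$, the table $\Phi_\pi Y$ has the same property with $\sigma\rho'$ in place of $\sigma$.

Iterating shows that the finite set $\{\Phi_\pi\}$ has joint spectral radius at least $\rho'$. By the Berger–Wang theorem [12], the joint spectral radius of a finite set of matrices equals the supremum, over all products, of the spectral radius raised to the reciprocal of the product's length. So some product $\Phi=\Phi_{\pi_N}\cdots\Phi_{\pi_1}$ has spectral radius greater than one.

*Step 3: Realization by delays.* Divide time into stages. Each stage consists of $mM$ slots of length $T$, labelled $(i,\nu)$. The *record* $Z$ of a stage lists the errors of all agents at the ends of all its slots. It contains the table whose entry $y^i_\nu$ is $e^i$ at the end of slot $(i,\nu)$.

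To execute $\pi$ during a stage, choose the delays in slot $(i,\nu)$ as follows.

- When the time remaining in the slot lies in $I_\alpha$, both directions of the edge $\{i,j\}$ deliver the values from the end of slot $(j,\pi(i,\nu,j,\alpha))$ of the previous stage.
- Edges not incident to $i$ deliver the values from the end of the previous stage.

Execute $\pi_1,\dots,\pi_N$ cyclically. The resulting delays are symmetric, periodic, piecewise continuous and at most $2mMT$.

Let $z$ collect the agents' internal states at the end of a stage. One period acts on $(z,Z)$ by a matrix $\Psi_T$ whose size does not depend on $T$. Since all the $F_\lambda$ are Hurwitz, $\Psi_T$ converges to some $\Psi_\infty$ as $T\to\infty$. In the limit, nothing depends on the old $z$, and the new table is $\Phi Y$. Therefore every eigenvalue of $\Phi$ is an eigenvalue of $\Psi_\infty$.

For large $T$, it follows that $\Psi_T$ has an eigenvalue of modulus greater than one. Its eigenvector has $Z\ne0$, because the $z$-to-$z$ block of $\Psi_T$ tends to zero. The eigenvector lies in the range of $\Psi_T$, so the last entries of $Z$ agree with the outputs of the states $z$. Interpolating the real or the imaginary part of $Z$ now gives a continuous initial history whose solution grows exponentially.

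### D. Proof of Proposition 1

Let $P^i$ be the orthogonal projector onto $y^i$. Define $\mathcal T_\infty$ as in (8), with $\mathcal G^if$ replaced by $c\mapsto f(P^ic)+f(c-P^ic)$. By the triangle inequality, $\mathcal T_\infty^\ell\mathbf n\ge\mathbf n$ for all $\ell$.

Suppose $(\mathcal T_\infty^\ell\mathbf n)^i(c)=\|c\|$ with $c\ne0$ and $\ell\ge1$. Then $c$ is parallel or orthogonal to $y^i$, and $(\mathcal T_\infty^{\ell-1}\mathbf n)^j(c)=\|c\|$ for all $j\in\mathcal N^i$. For $\ell=m$ this makes $c$ parallel or orthogonal to every $y^j$, which the hypothesis excludes. Hence the norms $h=\sum_{\ell=0}^{m-1}\mathcal T_\infty^\ell\mathbf n$ satisfy

$$\mathcal T_\infty h-h=\mathcal T_\infty^m\mathbf n-\mathbf n>0$$

on the unit circle.

Fix an agent and let $\lambda=\epsilon^2\|y^i\|^2$. By (4) and (5), as $\epsilon\to0$,

$$1\ge\frac{a_\lambda}{p_\lambda}\ge\frac{d}{d+\lambda+\beta'}\to1,\qquad\frac{a_0}{a_\lambda}=1+\frac\lambda{\beta'}\to\infty,$$

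uniformly over the permitted parameters. With $s_*=(a_0p_\lambda)^{-1/2}$, it follows that

$$\int_0^{s_*}G^i\to I-P^i,\qquad\int_{s_*}^\infty G^i\to P^i .$$

For any norm $f$, sublinearity gives $(\mathcal G^if)(c)\ge f(\int_0^{s_*}G^ic)+f(\int_{s_*}^\infty G^ic)$. Thus, for small $\epsilon$, $\mathcal Th\ge\rho h$ with some $\rho>1$, and Lemma 3 applies.

### E. Proof of Theorem 1

Write $c=\sum_\lambda c_\lambda$ along the eigenspaces of $H^i$. The Cauchy–Schwarz inequality gives

$$\int_0^\infty\|G^i(s)c\|\,ds\le\Big(\int g^i_0\Big)^{1/2}\Big(\int\frac{\|G^ic\|^2}{g^i_0}\Big)^{1/2}=\Big(\sum_\lambda\chi^i(\lambda)\|c_\lambda\|^2\Big)^{1/2}\le\|c\|. \tag{14}$$

We claim that equality throughout (14) forces $c\in\ker H^i$. This is immediate if $\chi^i<1$ at the positive eigenvalues.

For a first-order agent, equality in Cauchy–Schwarz makes $\sum_\lambda\|c_\lambda\|^2a_\lambda^2e^{2(a_0-p_\lambda)s}$ constant in $s$. Differentiating twice shows that $p_\lambda=a_0$ whenever $c_\lambda\ne0$. If such a $\lambda$ is positive, then $\chi^i(\lambda)=a_\lambda^2/p_\lambda^2<1$, and the last inequality in (14) is strict. This proves the claim.

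By (14), $\mathcal T^\ell\mathbf n\le\mathbf n$ for all $\ell$. Suppose $(\mathcal T^\ell\mathbf n)^i(c)=\|c\|$ with $c\neq0$ and $\ell\ge1$. Then $c\in\ker H^i$, so $G^i(s)c=g^i_0(s)c$. Therefore $(\mathcal T^{\ell-1}\mathbf n)^j(c)=\|c\|$ for every $j\in\mathcal N^i$. For $\ell=m$, connectivity gives $c\in\bigcap_j\ker H^j=\{0\}$, a contradiction.

By compactness, $\mathcal T^m\mathbf n\le\theta^m\mathbf n$ for some $\theta\in(0,1)$. The norms $h=\sum_{\ell=0}^{m-1}\theta^{-\ell}\mathcal T^\ell\mathbf n$ then satisfy $\mathcal Th\le\theta h$, and Lemma 2 applies.

### F. Proof of Theorem 2

The proof has four steps:

1) A violating agent expands vectors that are almost orthogonal to its row.
2) In high dimension, every vector is almost orthogonal to most sign vectors, so the expansion wins on average.
3) A large graph with bounded resistance contains a set of agents among which the random walk moves almost symmetrically.
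4) Giving the sign vectors to these agents produces the seminorms needed in Lemma 3.

*Step 1.* An agent running the design with row $\sqrt\lambda\,r^T$, where $\|r\|=1$, has

$$G(s)=g_0(s)(I-rr^T)+g_\lambda(s)rr^T .$$

Denote its operator in (8) by $\mathcal G_r$. For unit $c$ and $N\ge1$, we have $(\mathcal G_r^N\|\cdot\|)(c)=f_N((r^Tc)^2)$, where

$$f_N(y)=\int_{[0,\infty)^N}\sqrt{(1-y)U_0(s)^2+yU_\lambda(s)^2}\,ds,\qquad U_\mu(s)=\prod_{\ell=1}^Ng_\mu(s_\ell).$$

The functions $f_N$ do not depend on the dimension. With $\kappa=\int|g_0|\ge1$,

$$f_N(y)\ge\kappa^N\sqrt{1-y}\ge\kappa(1-y),\qquad0\le y\le1. \tag{15}$$

We claim that there are $\gamma\in(0,1]$, independent of $N$, and numbers $y_N>0$ such that

$$f_N(y)\ge1+\gamma y,\qquad0\le y\le y_N. \tag{16}$$

If $g_0$ takes a negative value, then $\kappa>1$ and (16) follows from (15).

Otherwise $f_N(0)=1$. The integrand is concave in $y$, so its difference quotient at $0$ increases as $y\downarrow0$. This quotient is bounded below by the integrable function $|U_\lambda|-U_0$. Monotone convergence gives

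$$\lim_{y\downarrow0}\frac{f_N(y)-1}y=\int\frac{U_\lambda^2-U_0^2}{2U_0}=\frac{\chi(\lambda)^N-1}2\ge\frac{\chi(\lambda)-1}2,$$

where the value $+\infty$ is allowed. So (16) holds with $\gamma=\min\{1,(\chi(\lambda)-1)/4\}$.

*Step 2.* Choose $N_0\ge1$ with $(1-2/R)^{N_0}\le\gamma/4$, and let $y_*=\min_{N\le N_0}y_N$. For $q\in[2/R,1]$ define

$$\bar f_q(y)=\sum_{N\ge1}q(1-q)^{N-1}f_N(y)\in[0,\infty],$$

with $0^0=1$.

For $y\le y_*$, use (16) when $N\le N_0$ and (15) otherwise. This gives $\bar f_q(y)\ge1+\frac34\gamma y-\frac14\gamma y$. For $y>y_*$, (15) gives $\bar f_q(y)\ge1-y$. In both cases,

$$\bar f_q(y)\ge1+\frac\gamma2y-\frac2{y_*}y^2. \tag{17}$$

Fix an integer $n_0>12/(\gamma y_*)$, and set $n=n_0+1$ and $L=2^{n_0}$. Let $r_1,\dots,r_L$ be the vectors in $\{\pm n_0^{-1/2}\}^{n_0}$. For unit $c\in\mathbb R^{n_0}$, the mean of $(r_l^Tc)^2$ over $l$ is $1/n_0$, and the mean of $(r_l^Tc)^4$ is at most $3/n_0^2$. By (17),

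$$\frac1L\sum_{l=1}^L\bar f_q\big((r_l^Tc)^2\big)\ge1+\frac\gamma{2n_0}-\frac6{y_*n_0^2}>1. \tag{18}$$

For fixed $q$, define seminorms on $\mathbb R^{n_0}$ by

$$w^l=\sum_{N=0}^{N_1}q(1-q)^N\mathcal G_{r_l}^N\|\cdot\|,\qquad h^l=\mathcal G_{r_l}w^l,\qquad\bar h=\frac1L\sum_lh^l .$$

As $N_1\to\infty$, the continuous functions $\bar h$ increase on the unit sphere to the left side of (18). By compactness, we can fix $N_1$ so that $\bar h>1$ on the whole sphere. Shifting the summation index gives $(1-q)h^l\ge w^l-q\|\cdot\|$. Consequently,

$$(1-q)h^l+q\bar h>w^l\quad\text{on the unit sphere, for all }l. \tag{19}$$

*Step 3.* Suppose that no $m_0$ works for this $n$. Then there is a sequence of networks that violate the conclusion, in which the number of agents satisfying the hypothesis tends to infinity.

For any two such agents, $d\mathcal R_{ij}\in[1,R]$. The lower bound follows by shorting all nodes other than $i$. Color each pair according to a fine partition of $[1,R]$ and apply Ramsey's theorem. After passing to a subsequence, we obtain sets of such agents, with sizes tending to infinity, on which $d\mathcal R_{ij}$ converges uniformly to a single number $\varrho\in[1,R]$.

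In each network, take a subset $S$ of this set, of a fixed size $L'\ge2$. For $i,l\in S$, let $Q_{il}$ be the probability that the simple random walk from $i$ next visits $S$ at $l$. Since all agents in $S$ have degree $d$, the Schur complement of the graph Laplacian onto $S$ is $\Lambda=d(I-Q)$.

This Schur complement is the Laplacian of a connected weighted graph with the same effective resistances on $S$ [13]. That is, $\mathcal R_{il}=\Lambda^+_{ii}+\Lambda^+_{ll}-2\Lambda^+_{il}$. With $\Pi=I-\mathbf 1\mathbf 1^T/L'$, we obtain

$$(I-Q)^+=-\tfrac12\,\Pi\,(d\mathcal R_{il})_{i,l\in S}\,\Pi\ \longrightarrow\ \tfrac\varrho2\,\Pi .$$

Inverting on $\mathbf 1^\perp$ gives

$$Q\longrightarrow(1-q)I+\frac q{L'}\mathbf 1\mathbf 1^T,\qquad q=\frac2\varrho\ge\frac2R. \tag{20}$$

The diagonal of the limit is non-negative for every $L'$, so $q\le1$.

*Step 4.* Take $L'=L$, identify $S$ with $\{1,\dots,L\}$, and use the seminorms of Step 2 for this $q$. By (19) and (20), a sufficiently late network in the sequence has more than $L$ agents and satisfies

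$$\sum_{l\in S}Q_{il}h^l>w^i\quad\text{on the unit sphere, for all }i\in S. \tag{21}$$

In this network, give agent $l\in S$ the row $\sqrt\lambda\,(r_l^T,0)$. Give every other agent the row $\sqrt\lambda\,(0,\dots,0,1)$. Then $\ker A=\{0\}$, and we take $b=Ax^*$ for any $x^*$.

Every $G^i(s)$ respects the splitting $\mathbb R^n=\mathbb R^{n_0}\times\mathbb R$. We regard all the seminorms above as functions of the first factor. On that factor, $G^j(s)=g^j_0(s)I$ for $j\notin S$.

For $\rho\ge1$, let $T_S\ge0$ be the first time the walk $X$ lies in $S$, and set

$$\psi_{jl}=\mathbb E_j\big[\rho^{-T_S}\mathbf 1\{X_{T_S}=l\}\big],\qquad h^j=\sum_{l\in S}\psi_{jl}h^l .$$

For $j\in S$ this agrees with the earlier $h^j$.

For $j\notin S$, conditioning on the first step gives $\frac1{d^j}\sum_{j'\in\mathcal N^j}h^{j'}=\rho h^j$. Hence

$$(\mathcal Th)^j=\rho\,h^j\int|g^j_0|\ge\rho h^j .$$

For $i\in S$, the coefficients $\frac1d\sum_{j\in\mathcal N^i}\psi_{jl}$ tend to $Q_{il}$ as $\rho\downarrow1$. By (21), for some $\rho>1$ we have $\frac1d\sum_{j\in\mathcal N^i}h^j\ge\rho w^i$ for all $i\in S$. Hence

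$$(\mathcal Th)^i\ge\rho\,\mathcal G_{r_i}w^i=\rho h^i .$$

By Lemma 3 this network is destabilizable, contradicting the choice of the sequence.

### G. Proof of Corollaries 1 and 2

From (5) and (6),

$$\chi(\lambda)=\frac{a_\lambda^2}{a_0(2p_\lambda-a_0)}\quad\text{if }2p_\lambda>a_0,$$

and $\chi(\lambda)=\infty$ otherwise. In either case, $\chi(\lambda)\le1$ is equivalent to $a_\lambda^2+a_0^2\le2a_0p_\lambda$. This reads $(a_\lambda-a_0)^2\le2a_0\lambda K(\lambda)$, which is (9).

Sufficiency in Corollary 1 now follows from Theorem 1. Necessity follows from Theorem 2, applied to $K_{d,m'}$ with $m'$ large.

Substituting (4) into (9) gives

$$d\,\frac{\lambda(\lambda+\beta)}{(\lambda+\beta')^2}\le2\beta' .$$

Since $\beta'\ge\beta>0$, the left side is less than $d$ and tends to $d$ as $\lambda\to\infty$. The inequality therefore holds for all $\lambda>0$ when $\beta'\ge d/2$, and fails for all large $\lambda$ when $\beta'<d/2$. This proves Corollary 2.
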